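\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbf}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\RM}{\bar R_{\mathrm M}}
\newcommand{\RMS}{\bar R_{\mathrm{MS}}}
\newcommand{\act}{\text{ active}}

\begin{document}
\title{Exact Asymptotic Redundancy of Mixtures of\\ Parametric Sources with Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the average minimax redundancy of compressing a sequence of length $n$ from a mixture of $K$ parametric sources when the encoder and the decoder share $T$ earlier, unlabeled sequences. The formula has additive error $o(1)$, uniformly in $K$ and in the mixture weights, and no parameter vectors are excluded. It holds for every memory size that is not of the order $n^{d/2}$ for one of the parameter dimensions $d$. At those sizes the error is bounded. The redundancy is the value of a packing problem, in which light sources are merged, plus a bounded term given by the entropy of the pattern of source indices. For many light sources and $1\le T=o(N)$ it equals $\log(N/T)-\log\log(N/T)-1+o(1)$ nats, where $\log N$ is the redundancy of a single source without memory. When $T\to\infty$, a single clustering code attains the limit for all mixtures, without knowing $K$ or the weights.
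\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{ universal} code must learn the source while it compresses. For a family with $d$ parameters, this costs about $\frac d2\log n$ on a sequence of length $n$ \cite{CB,Att,XB}, which is substantial for short sequences such as network packets. Most of the cost disappears if both ends remember earlier output of the same source: with $T$ stored sequences it falls to $\frac d2\log(1+1/T)$ \cite{BF12}. This single-source result has been extended to a correlated source \cite{BF19} and refined under the name of batch prediction \cite{BG}.

Stored traffic rarely comes from one source. Beirami, Huang, Sardari, and Fekri \cite{BHSF} therefore let each sequence come from one of $K$ sources, with weights $w_i$ and dimensions $d_i$. Their main theorem states that the minimax redundancy is
\begin{equation}
\sum_i w_i\frac{d_i}{2}\log\Big(1+\frac1{\hat w_iT}\Big)+\delta+o(1)
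\label{eq:old}
\end{equation}
when the entropy of the weights is small compared with $\log n$, and is $o(1)$ when that entropy is large. Here $\hat w_i$ is $w_i$ normalized within its dimension, and $\delta$ is an unevaluated constant. The theorem leaves out the intermediate entropies and an exceptional set of parameter vectors, in which sources lie close together. We know of no later published work that evaluates this redundancy up to a vanishing term.

We give such an evaluation without the exceptional set, the entropy condition, or the constant $\delta$. Two effects appear that are absent from \eqref{eq:old}. First, the new sequence may come from a source that is not in the memory. Second, the worst mixture places light sources on top of one another, which lowers its entropy while keeping it hard to learn. The main difficulty is that the sources need not be separated, so the memory cannot always be clustered correctly. We show that it can be clustered well enough whenever the mixture is close to the worst case.

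Several tools come from large-alphabet estimation. We use the estimator of Good and Turing \cite{Good,MS}, the patterns of Orlitsky, Santhanam, and Zhang \cite{OSZ}, and the comparison with oracle estimators from Orlitsky and Suresh \cite{OS} (see also \cite{HNSW}). For an alphabet of $N\gg T$ letters, Paninski \cite{Pan} found the leading risk $\log(N/T)$, and his Dirichlet prior has the same scale as the groups in our Corollary~\ref{cor:many}. Our code also uses Shtarkov's likelihood envelope \cite{Sht}, approximate sufficiency in the sense of Le Cam \cite{LC}, and the standard device of a randomly shifted grid.

The contributions of this paper are the following.
\begin{itemize}
\item We find the minimax redundancy with side information up to $o(1)$, for arbitrary $K$, weights, and dimensions (Theorem~\ref{thm:main}). This gives the leading coefficient, the lower-order terms, and the constant.
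\item We evaluate the difference between the redundancies with and without source indices. It need not vanish, and it can have either sign.
\item We construct a clustering code that attains the limit. For growing memory, it needs no knowledge of the mixture.
\end{itemize}

Section~\ref{sec:back} recalls the single-source theory, and Section~\ref{sec:setup} states the problem. Section~\ref{sec:pat} defines the two terms of the answer. Section~\ref{sec:limits} contains the main results, Section~\ref{sec:code} describes the code, and Section~\ref{sec:conc} concludes. The longer proofs are in the appendix.

\section{Background on Universal Source Coding}
\label{sec:back}
Logarithms are natural. Let $\mc X$ be a finite alphabet and $\mc D$ a finite set of positive dimensions. Let $\Lambda_d\subset\mathbb R^D$, $d\in\mc D$, be compact parameter sets that increase with $d$, and let $\Lambda$ be the largest. Each $\theta\in\Lambda$ defines a law $\mu_\theta$ on $\mc X^n$. Put $\hat\mu(x)=\sup_{\theta\in\Lambda}\mu_\theta(x)$. We ignore integer constraints and identify a code with a sub-probability $q$ on $\mc X^n$, with lengths $\log(1/q)$. The positive constants $C$ and $c$ depend only on the families and may change between lines.

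Let $\mc I$ be the Fisher information per symbol, and let $\pi_d\propto|\mc I|^{1/2}$ be Jeffreys' prior on $\Lambda_d$. Define
\[
N_d=\Big(\frac n{2\pi e}\Big)^{d/2}\int_{\Lambda_d}|\mc I(\theta)|^{1/2}d\theta,\qquad
r_d(0)=\log N_d,\qquad r_d(k)=\frac d2\log\Big(1+\frac1k\Big)\quad(k\ge1).
\]
We assume four regularity conditions, all of which concern a single source.
\begin{enumerate}
\item For $0<r\le1$, the set $\Lambda_d$ is covered by $Cr^{-d}$ balls of radius $r$, and every ball of radius $r$ has $\pi_d$-mass at most $Cr^d$.
\item We have $\|\mu_\theta-\mu_{\theta'}\|_1\le C\sqrt n\,\|\theta-\theta'\|$.
\item There is an estimator $\hat\theta:\mc X^n\to\Lambda$ such that each moment of $\sqrt n\|\hat\theta-\theta\|$ under $\mu_\theta$ is bounded uniformly in $n$ and $\theta$. Moreover, $\sum_{x:\hat\theta(x)\in Q}\hat\mu(x)\le C$ for every cube $Q$ of side $n^{-1/2}$.
\item Fix $k\ge0$, and let $X,Y_1,\dots,Y_k$ be independent sequences from one source in $\Lambda_d$. The minimax redundancy of $X$ given $Y_1,\dots,Y_k$ is $r_d(k)+o(1)$, and so is $I(X;\theta|Y_1,\dots,Y_k)$ under $\pi_d$.
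\end{enumerate}
Let $q_{d,k}$ denote a minimax code in Condition 4. The error in that condition is automatically uniform in $k$. Indeed, the minimax value is nonincreasing in $k$, it dominates the mutual information, and $r_d(k)\to0$.

\begin{proposition}
\label{prop:ex}
Conditions 1--4 hold for the family of all memoryless sources on $\mc X$, boundary included. They also hold for the nested families of Markov sources of orders $0,\dots,r$ with a fixed initial context and all transition probabilities at least $\eta$, where $0<\eta<1/|\mc X|$.
\end{proposition}
\begin{IEEEproof}
This is assembled from known results in the appendix.
\end{IEEEproof}

\section{Problem Setup}
\label{sec:setup}
A mixture has positive weights $\mb w=(w_1,\dots,w_K)$ summing to one, dimensions $\mb d=(d_1,\dots,d_K)$, and unknown parameters $\Delta=(\theta^{(i)})\in\prod_i\Lambda_{d_i}$. Write $\mu_i=\mu_{\theta^{(i)}}$ and $P=\sum_iw_i\mu_i$. The memory $\mb Y=(Y_1,\dots,Y_T)$ and the new sequence $X$ are independent draws from $P$. Their source indices are $\mb S=(S_1,\dots,S_T)$ and $Z$. The redundancy of a code and its minimax value are
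\[
R(q,\Delta)=\E\log\frac{P(X)}{q(X|\mb Y)},\qquad \RM=\inf_q\sup_\Delta R(q,\Delta).
\]
The supremum is over all $\Delta$. Following \cite{BHSF}, we call this scheme UcompM and the case $T=0$ Ucomp. In the scheme UcompMS the indices are also known, and
\[
\RMS=\inf_q\sup_\Delta\E\log\frac{\mu_Z(X)}{q(X|\mb Y,\mb S,Z)}.
\]

All limits are taken as $n\to\infty$, and $T,K,\mb w,\mb d$ may depend on $n$ in any way. Put
\[
\tau=T+1,\qquad L_d=\log\frac{N_d}{\tau},\qquad L=\min_{d\in\mc D}|L_d|,\qquad b_k(u)=\binom Tk u^k(1-u)^{T-k}.
\]
One may think of $N_d$ as the number of distinguishable sources in $\Lambda_d$. A dimension $d$, and any source of that dimension, is called \emph{active} if $L_d>0$ and \emph{saturated} otherwise. Let $w_*$ be the total weight of the saturated sources.

\section{Mergings and Patterns of the Mixture Source}
\label{sec:pat}
A \emph{merging} $\mb u$ is a partition of the sources into groups, each consisting of sources of one dimension. Group $j$ has total weight $u_j$ and dimension $d_j$. A merging is realized by giving all members of a group the same parameter vector. Define
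\begin{equation}
\varphi_d(u)=(1-u)^T\log(N_du),\qquad
\Phi(\mb u)=\sum_{j\act}u_j\,\varphi_{d_j}(u_j),\qquad
\Phi^*=\max_{\mb u}\Phi(\mb u).
\label{eq:Phi}
\end{equation}
A group of weight $u$ is absent from the memory with probability $(1-u)^T$. The code then spends $\log N_d$ to locate it, whereas a code that knows $\Delta$ spends $\log(1/u)$.

The \emph{pattern} $\Psi_t$ of the first $t$ entries of $(S_1,\dots,S_T,Z)$ records which entries are saturated, the dimensions of the other entries, and which of those other entries are equal. Define
\begin{equation}
\Gamma=H(\Psi_{T+1}|\Psi_T)+w_*\log w_*+\sum_{i\act}\sum_{k\ge1}w_ib_k(w_i)\big[\log w_i+r_{d_i}(k)\big].
\label{eq:Gamma}
\end{equation}
This quantity depends on $n$ only through the choice of active dimensions. We write $\Gamma(\mb u)$ for the same expression with groups in place of sources. Finally, put
\[
m_{d,k}=\sum_{i:d_i=d}w_ib_k(w_i),\qquad a_{d,0}=m_{d,0},\qquad a_{d,k}=\frac{m_{d,k}}{\sum_{i:d_i=d}b_k(w_i)}\quad(k\ge1).
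\]
For $k\ge1$, $a_{d,k}$ is the average weight of a $d$-dimensional source that is seen $k$ times.

\section{Fundamental Limits of Universal Compression for Mixture Sources}
\label{sec:limits}

\subsection{Ucomp: Compression without Side Information}
We first record the baseline. Let $v_d$ be the total weight of dimension $d$.
\begin{proposition}
For $T=0$, the minimax redundancy is $\sum_dv_d\log N_d+o(1)$.
\end{proposition}
\begin{IEEEproof}
Apply Theorem~\ref{thm:main}(b) below. For $T=0$, merging always increases $\Phi$, so $\Phi^*=\sum_dv_d\log(N_dv_d)$. Also $\Gamma=-\sum_dv_d\log v_d$.
\end{IEEEproof}

\subsection{UcompM: Compression with Side Information}
The following theorem is our main result.
\begin{theorem}
\label{thm:main}
Assume Conditions 1--4.

(a) For all large $n$ and all $T,K,\mb w,\mb d$, we have $|\RM-\Phi^*|\le C$ and $|\Gamma|\le C$.

(b) If $L\to\infty$, then uniformly in $K,\mb w,\mb d$,
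\begin{equation}
\RM=\Phi^*+\Gamma+o(1).
\label{eq:main}
\end{equation}

(c) If $L\to\infty$ and $T\to\infty$, then \eqref{eq:main} is attained by a code that does not depend on $K,\mb w,\mb d$. Moreover,
\begin{equation}
\Gamma=\sum_{d\act}m_{d,0}\log\frac1{m_{d,0}}
+\sum_{i\act}\sum_{k\ge1}w_ib_k(w_i)\Big[\log\frac{w_i}{a_{d_i,k}}+\frac{d_i}2\log\Big(1+\frac1k\Big)\Big]+o(1).
\label{eq:closed}
\end{equation}
\end{theorem}
\begin{IEEEproof}
See the appendix.
\end{IEEEproof}
The condition $L\to\infty$ only excludes memories of the order $n^{d/2}$, $d\in\mc D$. The three terms of \eqref{eq:closed} are the costs of announcing a new source, of not knowing the weight of a stored source, and of estimating its parameter. We now solve \eqref{eq:Phi} in the main cases.

\begin{corollary}
\label{cor:fixed}
For fixed $K,\mb w,\mb d$ and fixed $T\ge1$,
\[
\RM=\sum_iw_i\sum_{k=0}^Tb_k(w_i)\,r_{d_i}(k)+H(\Psi_{T+1}|\Psi_T)-H(\mb w)+o(1).
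\]
Independent Jeffreys priors are asymptotically least favorable.
\end{corollary}
\begin{IEEEproof}
All dimensions are active. Every nontrivial merging strictly lowers the coefficient $\sum_ju_j(1-u_j)^Td_j/2$ of $\log n$. Hence $\Phi^*=\Phi(\mb w)$ for large $n$. The claim about the prior follows from Lemma~\ref{lem:conv}.
\end{IEEEproof}

\noindent{\bf Remark.} For $K\ge2$, this redundancy grows as $\sum_iw_i(1-w_i)^T\frac{d_i}2\log n$. Thus $\delta$ in \eqref{eq:old} cannot be bounded independently of $n$, contrary to the statement in \cite{BHSF}. Excluding a set of parameters of vanishing prior probability does not change this. Conditioning on the indicator of the set lowers $I(X;\Delta|\mb Y)$ by at most $\log2$, and the set itself contributes $o(\log n)$.

\begin{corollary}
\label{cor:many}
Let $\mc D=\{d\}$, $N=N_d$, $1\le T=o(N)$, and $G=\log(N/T)$.

(i) If the weights are uniform, $K\to\infty$, and $T/K\to\lambda\in(0,\infty]$, then
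\[
\RM=\Big(1-\frac1K\Big)^T\log\frac NK+\lambda e^{-\lambda}+\frac d2\sum_{k\ge1}\frac{e^{-\lambda}\lambda^k}{k!}\log\Big(1+\frac1k\Big)+o(1).
\]
For $\lambda=\infty$, the terms containing $\lambda$ are read as zero.

(ii) If the weights are uniform and $TG/K\to\gamma\in(0,\infty)$, then
\[
\RM=G-\log G+\max_{s\in\{1,2,\dots\}}\{\log(s\gamma)-s\gamma\}+o(1).
\]

(iii) For arbitrary weights with $TG\max_iw_i\to0$, we have $\RM=G-\log G-1+o(1)$.
\end{corollary}
\begin{IEEEproof}
In (i), eventually $T\log(N/K)\ge K$. For integers $1\le s\le K$ this gives
\[
\frac{\varphi_d(s/K)}{\varphi_d(1/K)}\le e^{-(s-1)T/K}\Big(1+\frac{s-1}{\log(N/K)}\Big)\le1,
\]
so $\Phi^*=\varphi_d(1/K)$. Now use \eqref{eq:closed}, with $m_{d,0}\to e^{-\lambda}$ and $a_{d,k}=1/K$ for $k\ge1$.

In (ii) and (iii), we have $T\max_iw_i\to0$, so $\Gamma\to0$ by Lemma~\ref{lem:GT}(i). Locally uniformly in $y>0$,
\[
\varphi_d\big(y/(TG)\big)=G-\log G+\log y-y+o(1).
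\]
The function $\varphi_d$ is log-concave where it is positive, so values of $y$ outside a large compact interval cannot be optimal. Since $\Phi^*$ is at most the largest value of $\varphi_d$ at an available group weight, the upper bounds follow. They are attained by groups of the best size $s$ in (ii), and by groups with $y=1+o(1)$ in (iii). Leftover sources are added to one group, at a cost of $o(1)$.
\end{IEEEproof}
By (i), about $K\log\log(N/K)$ stored sequences are needed to remove the redundancy. By (ii), the discrete maximum in \eqref{eq:Phi} is a real feature of the problem: the worst group size changes from $s$ to $s+1$ at $\gamma=\log(1+1/s)$. By (iii), even for arbitrarily many sources the memory lowers the worst-case redundancy by $\log T+\log\log(N/T)+1+o(1)$.

\subsection{UcompMS: Compression with Side Information and Source Indices}
\begin{corollary}
Uniformly in $T,K,\mb w,\mb d$, we have $\RMS=\sum_iw_i\sum_kb_k(w_i)r_{d_i}(k)+o(1)$. In the setting of Corollary~\ref{cor:fixed},
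\[
\RM-\RMS\to H(\Psi_{T+1}|\Psi_T)-H(\mb w).
\]
In the setting of Corollary~\ref{cor:many}(i), $\RM-\RMS=\lambda e^{-\lambda}-(1-1/K)^T\log K+o(1)$.
\end{corollary}
\begin{IEEEproof}
For the upper bound on $\RMS$, apply $q_{d_Z,k}$ to the $k$ stored sequences from source $Z$. For the lower bound, use independent Jeffreys priors and Condition 4. The other claims follow by subtraction.
\end{IEEEproof}
\noindent{\bf Remark.} The two redundancies are measured against different entropies, and neither dominates the other. For $T=1$ and equal dimensions, the limit is positive for $\mb w=(\frac14,\frac34)$ and negative for $\mb w=(\frac13,\frac13,\frac13)$. The identity $\RM=\RMS+o(1)$ of \cite{BHSF} therefore fails in general. The conclusion drawn there, that clustering is optimal, does hold when the clusters are weighted as in the next section.

\section{A Clustering Code for Mixture Sources}
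\label{sec:code}
We work in the coordinates $z(x)=\sqrt n\,\hat\theta(x)$ and $z_i=\sqrt n\,\theta^{(i)}$. First let $T\to\infty$, and put $A=\lceil\log\log\min(T,L)\rceil$. The code is not designed for speed.

{\bf Clustering:} Divide $\mathbb R^D$ into cubic cells of side $L$, using a grid with offset $v\in[0,L)^D$. Let $Q(x)$ be the cell of $z(x)$. The dimension $d(Q)$ of a cell is the least $d$ for which $Q$ meets $\sqrt n\Lambda_d$. The stored sequences in a cell $Q$ form a cluster $\mb Y_Q$ of size $k_Q$. A stored sequence is \emph{frequent} if its cell has saturated dimension or its cluster has more than $A$ members.

{\bf Small clusters:} For active $d$, let $F_{d,k}$ count the clusters of dimension $d$ and size $k$. The Good--Turing weights are
\begin{equation}
\hat\alpha_{d,0}=\frac{F_{d,1}}T,\qquad \hat\alpha_{d,k}=\frac{(k+1)F_{d,k+1}}{TF_{d,k}}\quad(1\le k<A,\ F_{d,k}>0).
\label{eq:GT}
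\end{equation}

{\bf Frequent sequences:} Let $h\to\infty$ sufficiently slowly as a function of $A$. Fix a maximal $1/h$-separated subset of $\sqrt n\Lambda$. The statistic $s(x)$ records the unit lattice cube containing $z(x)$. It also records $\lfloor h^{D+1}\mu_\vartheta(x)/\hat\mu(x)\rfloor$ for each point $\sqrt n\vartheta$ of that subset within distance $h$ of the cube. Let $\nu(\cdot|s)$ be $\hat\mu$, normalized on the level set of $s$. We use the histogram
\[
\hat P=\frac1T\sum_{t\text{ frequent}}\nu(\cdot|s(Y_t)).
\]

{\bf Fallback code:} Put $\kappa(z)=(1+\|z\|)^{-D-1}$ and $g_z(x)=c\,\hat\mu(x)\kappa(z(x)-z)$. By Condition 3, $g_z$ is a sub-probability for small $c$. Let $\mc N_d$ be the centers of at most $CN_d$ unit balls covering $\sqrt n\Lambda_d$, and define
\[
g=\frac1{3\tau}\sum_{t=1}^Tg_{z(Y_t)}+\frac1{3|\mc D|}\sum_{d\in\mc D}\Big(q_{d,0}+\frac1{|\mc N_d|}\sum_{z\in\mc N_d}g_z\Big).
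\]

{\bf Compression of a new sequence:} Let
\[
f=\sum_{d\act}\hat\alpha_{d,0}\,q_{d,0}+\sum_{Q:\ d(Q)\act,\ 1\le k_Q<A}\hat\alpha_{d(Q),k_Q}\,q_{d(Q),k_Q}(\cdot|\mb Y_Q)+\hat P.
\]
The first two sums have mass at most the fraction of stored sequences that are not frequent, so $f$ is a sub-probability. Put $q_v=(1-\epsilon)f+\epsilon g$. The final code is the average of $q_v$ over a uniform offset $v$.

{\bf Bounded memory:} For fixed $T$, we omit $\hat P$ and let the second sum run over all clusters. Each term of $f$ then corresponds to an extension of the observed pattern of clusters. We weight it by the conditional probability of that extension under $\mb w$, using zero if the observed pattern is impossible. If $T\ge1$ and one source has weight tending to one, we put all sequences in a single cluster, which is given the dimension of that source.

\section{Conclusion}
\label{sec:conc}
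We have determined the minimax redundancy of a mixture with side information up to a vanishing term, and shown that clustering with suitable weights attains it. Two questions are not settled here. When $T$ is of the order $n^{d/2}$, we obtain the redundancy only up to a bounded term. When the redundancy tends to zero, the theorem does not give the rate.

\appendix
Throughout, $n$ is large. The symbol $\zeta$ denotes a nonnegative random variable with $\E\zeta^2\le C$, which may change between lines. If $W\ge0$ and $\E W\le C$, then $\log W\le\zeta$ by Markov's inequality. We write $V\simeq V'$ on an event $E$ if $\PP(E,\,|V/V'-1|>\eta)\to0$ for every $\eta>0$.

For a binomial variable $B$ with parameters $(T,u)$,
\begin{equation}
\E\frac{\tau u}{B+1}\le1,\qquad \PP(B\le k)\le\frac{k+1}{\tau u}.
\label{eq:bin}
\end{equation}
For $d'<d$ we have $L_d-L_{d'}\ge\frac13\log n$ and $L_d\le C\log n$. Hence every dimension below a saturated one is saturated, and
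\begin{equation}
L_{d'}^+\le(1-c)L_d\qquad\text{if $d'<d$ and $d$ is active.}
\label{eq:gap}
\end{equation}

Uniformity in part (b) follows once it is proved along every sequence with $L\to\infty$. By passing to subsequences, we may assume one of three cases.
\begin{itemize}
\item Case I: $T\to\infty$.
\item Case II: $T$ is fixed, and $(1-w_i)^T\ge L^{-1/4}$ for all $i$.
\item Case III: $T\ge1$ is fixed, and $\max_iw_i\to1$.
\end{itemize}
The single-cluster version of the code is used in Case III only. In Cases II and III we set $A=T$.

A \emph{labeling} gives each of the $T+1$ sequences a label, by one fixed function of the sequence and its source index. Every label has a dimension. Sources, groups, and cells are examples. Patterns, frequent sequences, and the weights \eqref{eq:GT} make sense for any labeling. Let $\mc S$ be the set of memory positions with the same label as $X$, and let $d$ be the dimension of that label. The \emph{mark} of $X$ is $\omega=(d,\mc S)$ if $d$ is active and $|\mc S|\le A$, and is $\omega=*$ otherwise. Unless stated otherwise, unprimed symbols refer to the labeling by sources. Let $B_i$ be the number of stored sequences from source $i$, and put $B=B_Z=|\mc S|$.

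\subsection{The Fallback Code}
Fix $\Delta$ and a grid of side $M\ge1$. Group together the sources that have the same dimension and whose points $z_i$ lie in the same cell. This defines a merging $\mb u$. Let $P_j$ be the normalized mixture of group $j$, and let $J$ and $Q_Z$ be the group and the cell of source $Z$. Let $B'$ count the stored sequences whose source lies in $Q_Z$. Let $U$ be the event that $Z$ is active and no stored sequence comes from $J$. Then
\begin{equation}
\E\big[1_U\log(N_{d_Z}u_J)\big]=\Phi(\mb u)\le\Phi^*.
\label{eq:EU}
\end{equation}

\begin{lemma}
\label{lem:fall}
We have
\begin{align}
\log\frac{P(X)}{u_JP_J(X)}&\le\zeta,\label{eq:f1}\\
\log\frac{P(X)}{g(X)}&\le 1_{\{B'=0\}}L^+_{d(Q_Z)}+C\log M+\zeta,\label{eq:f2}\\
\log\frac{P(X)}{g(X)}&\le 1_U\log(N_{d_Z}u_J)+C\log M+\zeta.\label{eq:f3}
\end{align}
\end{lemma}
\begin{IEEEproof}
Let $y_j$ be the center of the cell of group $j$, and put $\rho_j(x)=\kappa((y_j-z(x))/M)$. Then $\sum_j\rho_j(x)\le C$, so $\E[\rho_J(X)/\PP(J|X)]\le C$. Condition 3 gives $\log(1/\rho_J(X))\le\zeta$. Since $\PP(J|X)=u_JP_J(X)/P(X)$, this proves \eqref{eq:f1}. In particular, $P(X)\le e^\zeta u_J\hat\mu(X)$.

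Keep in $g$ only a point of $\mc N_{d_Z}$ within distance $1$ of $z_Z$. This gives
\begin{equation}
\log(P(X)/g(X))\le\log(N_{d_Z}u_J)+\zeta.
\label{eq:f4}
\end{equation}
A point of $\mc N_{d(Q_Z)}$ within distance $CM$ gives instead the bound $L_{d(Q_Z)}+\log(\tau u_J)+C\log M+\zeta$. If $B'\ge1$, keep the $B'$ terms $g_{z(Y_t)}$ whose sources lie in $Q_Z$, and bound their arithmetic mean below by their geometric mean. This gives the bound $\log(\tau u_J/B')+C\log M+\zeta$.

The weight $u_J$ is at most the weight of the cell, so \eqref{eq:bin} yields $\log(\tau u_J/(B'+1))\le\zeta$. Hence \eqref{eq:f2} holds. On $U$, \eqref{eq:f3} follows from \eqref{eq:f4}. Off $U$, either $B'\ge1$ or $d(Q_Z)$ is saturated, and it follows from \eqref{eq:f2}.
\end{IEEEproof}

\subsection{Nearly Worst Mixtures}
The next lemma limits how often sources can be confused in a nearly worst mixture. Write $u_{(i)}$ for the weight of the group containing source $i$.

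\begin{lemma}
\label{lem:pack}
Let $L\to\infty$. Suppose that a merging $\mb u$ and numbers $\sigma_i\in[0,1]$ satisfy
\begin{equation}
\sum_{i\act}w_i\min\Big\{\varphi_{d_i}(u_{(i)}),\ L_{d_i}\big[(1-w_i)^T-c\sigma_i\big]\Big\}\ge\Phi^*-C\log L.
\label{eq:hyp}
\end{equation}
Then, eventually,
\begin{equation}
\sum_{i\act}w_i\sigma_i\le2L^{-1/2}.
\label{eq:sigma}
\end{equation}
\end{lemma}
\begin{IEEEproof}
For $0<u\le1$,
\begin{equation}
\big|\varphi_d(u)-L_d(1-u)^T-\log\min(1,\tau u)\big|\le1.
\label{eq:split}
\end{equation}
For $\tau u\ge1$ this follows from $\tau u(1-u)^T\le1$. For $\tau u<1$ it follows from $1-(1-u)^T\le\tau u$.

Call an active source bad if $\sigma_i>L^{-1/2}$, and good otherwise. Remove the bad sources from their groups, leaving weights $u_j'\le u_j$. For the good sources, the term $L_d(1-u)^T$ does not decrease. The logarithmic term loses at most $\sum_ju_j'\log(u_j/u_j')\le1$ in total.

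In each dimension $d$, leave every bad source of weight at least $1/(\tau L_d)$ on its own. Pack the other bad sources greedily into groups of weight between $1/(\tau L_d)$ and $2/(\tau L_d)$, with at most one lighter group. A bad source $i$ now lies in a group of weight $u\le w_i+2/(\tau L_d)$, so $L_d(1-u)^T\ge L_d(1-w_i)^T-2$. Its logarithmic term is at least $-\log L_d$, except in the lighter group. That group contributes $u\log(\tau u)\ge-1$ in total. Evaluating $\Phi$ at the new merging gives
\[
\Phi^*\ge\sum_{\text{good}}w_i\varphi_{d_i}(u_{(i)})+\sum_{\text{bad}}w_i\big[L_{d_i}(1-w_i)^T-\log L_{d_i}\big]-C.
\]
Together with \eqref{eq:hyp}, this yields $\sum_{\text{bad}}w_i[c\sigma_iL_{d_i}-\log L_{d_i}]\le C\log L$. A bad source has $\sigma_iL_{d_i}\ge L_{d_i}^{1/2}$, so its bracket is eventually at least $c\sigma_iL/2$. The bad sources thus contribute $O(L^{-1}\log L)$ to the sum in \eqref{eq:sigma}, and the good ones at most $L^{-1/2}$.
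\end{IEEEproof}

\begin{lemma}
\label{lem:agree}
Let a second labeling be a function of the source index that does not increase the dimension. Let $\mc E$ be the event $(d',\mc S')\ne(d_Z,\mc S)$, and put
\begin{equation}
\sigma_i=\PP(B=0,\ \mc E\,|\,Z=i).
\label{eq:defsigma}
\end{equation}
Assume \eqref{eq:sigma}. In Case I, $\PP(\omega'\ne\omega)=O(A^{-9})$. In Case II, $\PP(\Psi_{T+1}'\ne\Psi_{T+1})\to0$.
\end{lemma}
\begin{IEEEproof}
The probability $\PP(\mc E|Z=i,B=k)$ is largest at $k=0$, because only the $T-k$ other draws can enlarge $\mc S'$. Hence $(1-w_i)^T\PP(\mc E|Z=i)\le\sigma_i$, and
\[
\PP\big(\mc E,\ Z\act,\ (1-w_Z)^T\ge L^{-1/4}\big)\le2L^{-1/4}.
\]
Case II follows by exchangeability and a union bound over the $T+1$ positions.

In Case I, note that $\omega=*$ implies $\omega'=*$. If $Tw_i\le A^{10}$, then eventually $(1-w_i)^T\ge e^{-2A^{10}}\ge L^{-1/4}$. If $Tw_i>A^{10}$, then $\PP(B\le A|Z=i)\le2A^{-9}$ by \eqref{eq:bin}. Finally, $L^{-1/4}=o(A^{-9})$.
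\end{IEEEproof}

\subsection{Patterns and Good--Turing Weights}
Let $\alpha=\PP(\Psi_{T+1}|\Psi_T)$, evaluated at the realized patterns. For active $Z$, put $\xi=\log(1/\alpha)$ if $B=0$ and $\xi=\log(w_Z/\alpha)$ if $B\ge1$. For saturated $Z$ we have $\alpha=w_*$, and we put $\xi=0$. Then \eqref{eq:Gamma} becomes
\begin{equation}
\Gamma=\E\big[\xi+r_{d_Z}(B)1_{\{Z\act,\,B\ge1\}}\big].
\label{eq:Gxi}
\end{equation}
The next lemma applies equally with groups in place of sources.

\begin{lemma}
\label{lem:GT}
(i) We have $|\xi|\le\zeta$ and $|\Gamma|\le C$. If $|\mc D|=1$ and $T\max_iw_i\to0$, then $\Gamma\to0$.

(ii) In Case I, $\PP(B=A)\to0$, and $\alpha\simeq\hat\alpha_{d_Z,B}$ on $\{Z\act,B<A\}$. On $\{\omega=*\}$, $\xi\to0$ in probability. Moreover, \eqref{eq:closed} holds.

(iii) In Case I, let a second labeling satisfy $\PP(\omega'\ne\omega)=O(A^{-9})$. Then $\hat\alpha'_{d_Z,B}\simeq\alpha$ on $\{Z\act,B<A\}$. The expected fraction of stored sequences that are frequent under exactly one of the two labelings tends to zero.
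\end{lemma}
\begin{IEEEproof}
(i) Restrict the expectations to active $Z$. Summing over the possible extensions of the pattern gives
\begin{equation}
\E[1/\alpha;B=0]\le|\mc D|,\qquad \E[\alpha/w_Z;B\ge1]\le1,\qquad \E[B/(T\alpha);B\ge1]\le1.
\label{eq:three}
\end{equation}
Here we condition on $\mb S$ for the second bound and on $\Psi_T$ for the others. By \eqref{eq:bin}, also $\E[Tw_Z/B;B\ge1]\le2$. Hence $|\xi|\le\zeta$, and $|\Gamma|\le C$. In the last claim, $B=0$ with probability tending to one, and $\alpha\ge1-T\max_iw_i$ on that event. Uniform integrability then gives $\Gamma\to0$.

(ii) By Stirling's formula, $\PP(B=A)\le\max_ub_A(u)\le C/\sqrt A$. By the Cauchy--Schwarz and Markov inequalities,
\begin{equation}
\sum_i\E\big[|B_i/T-w_i|;B_i>A\big]\le\sum_i\sqrt{w_i/T}\sqrt{Tw_i/A}=A^{-1/2}.
\label{eq:heavy}
\end{equation}
The left side equals $\E[|B/(Tw_Z)-1|;B>A]$. By the triangle inequality, it also bounds $\E[|B/(Ta_{d_Z,B})-1|;B>A]$. Thus $w_Z\simeq B/T\simeq a_{d_Z,B}$ on $\{B>A\}$.

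Now let $d$ be active and $k<A$. Let $\tilde m_{d,k}$ be the total weight of the $d$-dimensional sources seen $k$ times, and put $\hat m_{d,k}=(k+1)F_{d,k+1}/T$. The mean of $\tilde m_{d,k}$ is $m_{d,k}$. Multinomial counts are negatively associated \cite{JP}, so the indicators of $\{B_i\le k\}$ are negatively correlated. By \eqref{eq:bin}, the variance of $\sum_{i:d_i=d}w_i1_{\{B_i\le k\}}$ is therefore at most $(k+1)/T$, and $\tilde m_{d,k}$ is a difference of two such sums.

The mean of $\hat m_{d,k}$ is the value of $m_{d,k}$ for memory size $T-1$, which is within $(2k+1)/T$ of $m_{d,k}$. Changing one label changes $F_{d,k+1}$ by at most two, so the Efron--Stein inequality bounds the variance of $\hat m_{d,k}$ by $CA^2/T$. Altogether,
\begin{equation}
\sum_{d\act}\sum_{k<A}\E\big(|\tilde m_{d,k}-m_{d,k}|+|\hat m_{d,k}-m_{d,k}|\big)\le CA^2/\sqrt T=o(A^{-5}).
\label{eq:conc}
\end{equation}

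The pairs $(d,k)$ with $k<A$ and $m_{d,k}<A^{-2}$ have total probability $O(1/A)$. For every other pair with $1\le k<A$, we have $m_{d,k-1}\ge A^{-5}/8$. To see this, note that by \eqref{eq:bin} the sources with $Tw_i>2A^3$ contribute at most $A^{-2}/2$ to $m_{d,k}$. The remaining sources satisfy $b_{k-1}(w_i)\ge b_k(w_i)/(4A^3)$.

Define an oracle weight $\alpha^\star$ as follows. For active $Z$, it is $\tilde m_{d_Z,0}$ if $B=0$, it is $\tilde m_{d_Z,B}/F_{d_Z,B}$ if $1\le B<A$, and it is $w_Z$ if $B\ge A$. For saturated $Z$, it is $w_*$. For $k\ge1$ we have
\[
F_{d,k}=T\hat m_{d,k-1}/k,\qquad \hat\alpha_{d,k}=\hat m_{d,k}/F_{d,k},\qquad a_{d,k}=m_{d,k}/\E F_{d,k}.
\]
Hence \eqref{eq:conc} and the lower bounds on $m_{d,k}$ and $m_{d,k-1}$ give
\begin{equation}
\alpha^\star\simeq\hat\alpha_{d_Z,B}\simeq a_{d_Z,B}\qquad\text{on }\{Z\act,\ B<A\}.
\label{eq:ratios}
\end{equation}

Let $\hat\alpha=\hat\alpha_{d_Z,B}$ on this event. For other active $Z$, set $\hat\alpha=0$ if $B=A$ and $\hat\alpha=B/T$ if $B>A$. For saturated $Z$, let $\hat\alpha$ be the fraction of saturated entries of $\mb S$, whose mean distance from $w_*$ is at most $T^{-1/2}$. Then $W=\hat\alpha/\alpha^\star\to1$ in probability.

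The weights $\hat\alpha$ form a sub-probability on the extensions of $\Psi_T$, so $\E[\hat\alpha/\alpha]\le1$. By exchangeability, $\alpha$ is the same for all blocks of one dimension and size. Conditioning on $\mb S$ therefore gives $\E[\alpha/\alpha^\star]\le1$. With $V=\alpha/\alpha^\star$, we obtain
\[
\E\big(\sqrt V-\sqrt{W/V}\big)^2\le2-2\E\sqrt W\le o(1).
\]
Thus $\alpha\simeq\alpha^\star$, which proves the claims about $\alpha$ and $\xi$.

It also follows that $\alpha\simeq a_{d_Z,B}$ for active $Z$. The bounds \eqref{eq:three} hold with $a_{d_Z,B}$ in place of $\alpha$, because $\sum m_{d,k}\le1$ and $\sum k\E F_{d,k}\le T$. By uniform integrability we may make this replacement in \eqref{eq:Gxi}, which gives \eqref{eq:closed}.

(iii) By exchangeability, any stored sequence can take the role of $X$. Its mark determines whether it is frequent in the memory and, if it is not, its dimension and block size. This proves the last claim, and shows that $\sum_{d,k}\E|\hat m'_{d,k}-\hat m_{d,k}|=O(A^{-9})$. Hence \eqref{eq:conc} and \eqref{eq:ratios} hold with $\hat m'$ and $\hat\alpha'$ in place of $\hat m$ and $\hat\alpha$.
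\end{IEEEproof}

\subsection{The Converse}
\begin{lemma}
\label{lem:conv}
Let $\mb u$ be a merging. Give each active group an independent parameter drawn from $\pi_{d_j}$, and place all saturated sources at one fixed point of the smallest family. Then
\[
\RM\ge I(X;\Delta|\mb Y)\ge\Phi(\mb u)+\Gamma(\mb u)-\varepsilon,
\]
where $\varepsilon\le C$, and $\varepsilon\to0$ uniformly if $L\to\infty$.
\end{lemma}
\begin{IEEEproof}
The first inequality is the Bayes bound. For the second, we may assume that some dimension is active, so that $L\le C\log n$. Label the sequences by groups, counting all saturated sources as one group. Let $J$ be the group of $X$ and $\mb J$ the groups of the memory. Patterns now refer to these labels.

Given all the labels, the law of $\mb Y$ depends only on $\Psi_T$. Hence
\[
H(X|\mb Y)\ge H(X|\mb Y,\Psi_T)=H(X|\mb Y,\Psi_{T+1})+H(\Psi_{T+1}|\Psi_T)-\varepsilon_1,
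\]
where $\varepsilon_1=H(\Psi_{T+1}|X,\mb Y,\Psi_T)$. Also $H(X|\mb Y,\Psi_{T+1})\ge H(X|\mb Y,\mb J,J)$ and $H(X|\Delta)\le H(J)+H(X|\Delta,J)$. By Condition 4,
\[
H(X|\mb Y,\mb J,J)-H(X|\Delta,J)=\sum_{j\act}u_j\sum_{k\ge0}b_k(u_j)r_{d_j}(k)+o(1).
\]
These relations give $I(X;\Delta|\mb Y)\ge\Phi(\mb u)+\Gamma(\mb u)-\varepsilon_1-o(1)$.

It remains to bound $\varepsilon_1$. If $Y$ is drawn from the $\pi_d$-mixture, then for every point $z$,
\begin{equation}
\PP(\|z(Y)-z\|\le r)\le C(1+r)^d/N_d.
\label{eq:ball}
\end{equation}
Indeed, the parameters at rescaled distance at most $2^{m+1}(1+r)$ from $z$ have mass at most $C2^{md}(1+r)^d/N_d$. For $m\ge1$, those farther than $2^m(1+r)$ reach the ball with probability at most $C2^{-m(d+1)}$, by Condition 3. Summing over $m$ proves \eqref{eq:ball}.

Represent each active block of $\Psi_T$ by $z(Y_t)$, where $t$ is its first position. We describe $\Psi_{T+1}$ by a category and a rank. The category says whether $X$ is saturated and, if it is not, gives its dimension and says whether its group is new. For an old active group, the rank is the number of representatives that precede the correct one in order of distance from $z(X)$. Otherwise the rank is zero.

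Given the labels, the incorrect representatives are independent of $X$ and of the correct representative. The distance between these last two has bounded moments. By \eqref{eq:ball}, the mean rank is at most $Ce^{-L}$. A nonnegative integer variable of mean $a$ has entropy at most $(1+a)\log(1+a)-a\log a$. So the entropy of the rank is bounded, and it vanishes if $L\to\infty$.

The category takes at most $2|\mc D|+1$ values. If $L\to\infty$, guess the dimension as the least $d$ for which $z(X)$ is within $L$ of $\sqrt n\Lambda_d$. Guess that the group is old if some representative is within $L$ of $z(X)$. By Conditions 1 and 3 and \eqref{eq:ball}, the error probability is at most
\[
C/L+CL^{\max\mc D}\big(n^{-1/2}+e^{-L}\big)\to0.
\]
Fano's inequality completes the proof.
\end{IEEEproof}

\subsection{The Histogram}
Let $\mc H$ be the random set of sources that are saturated or have $B_i>A$. Then $\omega=*$ exactly when $Z\in\mc H$. Put $P_{\mc H}=\sum_{i\in\mc H}w_i\mu_i$ and $\tilde P=T^{-1}\sum_{t:S_t\in\mc H}\nu(\cdot|s(Y_t))$.

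\begin{lemma}
\label{lem:hist}
In Case I, $\E\|\tilde P-P_{\mc H}\|_1\to0$ uniformly over all mixtures.
\end{lemma}
\begin{IEEEproof}
The map $\Pi\mu=\sum_y\mu(y)\nu(\cdot|s(y))$ is an $L_1$ contraction. Let $\sqrt n\vartheta$ belong to the separated set used to define $s$. On the $O(h^D)$ unit cubes within distance $h$ of this point, the definition of $s$ gives $|\Pi\mu_\vartheta-\mu_\vartheta|\le h^{-D-1}\hat\mu$. By Condition 3, these cubes contribute $O(1/h)$ to the $L_1$ distance, and the other cubes have mass $O(1/h)$ under both measures. Condition 2 then gives $\|\Pi\mu_\theta-\mu_\theta\|_1\le C/h$ for all $\theta\in\Lambda$.

For the active part of $\tilde P$, condition on $\mb S$. At most $T/A$ sources are involved. Let $\mc V$ be the set of values of $s$ whose cube is within distance $h$ of one of them. Then $|\mc V|\le C_hT/A$, where $C_h$ depends only on $h$ and the families. The terms are independent. By Cauchy--Schwarz, the expected $L_1$ deviation of the histogram from its mean is at most $\sqrt{|\mc V|/T}$ on $\mc V$. Outside $\mc V$ it is at most $C/h$. The mean is $\sum(B_i/T)\Pi\mu_i$ over the active sources of $\mc H$, and \eqref{eq:heavy} lets us replace $B_i/T$ by $w_i$.

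For the saturated part, argue in the same way without conditioning. Use the cubes within distance $h$ of $\sqrt n\Lambda_d$, where $d$ is the largest saturated dimension. Now $|\mc V|\le C_h\tau e^{-L}$, and the mean is $\sum w_i\Pi\mu_i$ over the saturated sources.

Since $e^{-L}\le1/A$, the total error is $O(1/h+\sqrt{C_h/A})$. This tends to zero when $h$ grows slowly enough.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}
\emph{Part (a).} Equations \eqref{eq:EU} and \eqref{eq:f3} with $M=1$ give $R(g,\Delta)\le\Phi^*+C$. The lower bound follows from Lemmas~\ref{lem:GT}(i) and~\ref{lem:conv}.

\emph{Lower bound in (b).} Let $\mb u$ attain $\Phi^*$. By Lemma~\ref{lem:conv}, it suffices to show that $\Gamma(\mb u)=\Gamma+o(1)$. Take the groups of $\mb u$ as the second labeling. Then \eqref{eq:defsigma} reads $\sigma_i=(1-w_i)^T-(1-u_{(i)})^T$, and \eqref{eq:split} gives \eqref{eq:hyp}. Thus Lemmas~\ref{lem:pack} and~\ref{lem:agree} apply.

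In Case I, we obtain $\PP(\omega'\ne\omega)=O(A^{-9})$. Lemma~\ref{lem:GT} gives $\alpha'\simeq\alpha$ on $\{\omega\ne*\}$. On $\{\omega=*\}$, the integrand of \eqref{eq:Gxi} tends to zero in probability for both labelings. In Cases II and III, the two patterns agree with probability tending to one; in Case III this is immediate. Their laws, on a fixed finite set, are then close in total variation. Again $\alpha'\simeq\alpha$.

Given $Z$ and a nonempty $\mc S'$, the sets $\mc S$ and $\mc S'$ differ with probability at least $1-w_Z/u_{(Z)}$. Hence $w_Z\simeq u_{(Z)}$ on $\{\omega\ne*,B\ge1\}$. The integrands of \eqref{eq:Gxi} for the two labelings thus differ by $o(1)$ in probability. Both are bounded in absolute value by $\zeta$, so $\Gamma(\mb u)-\Gamma\to0$.

\emph{Upper bound in (b), Step 1: reduction to a good grid.} Fix $\epsilon\in(0,1)$, and use the notation of Lemma~\ref{lem:fall} with $M=L$. Let $\beta=\PP(Q(X)\ne Q_Z)$. By Condition 3, its average over the offset is at most $C/L$. So the offsets with $\beta>L^{-1/2}$ have probability $O(L^{-1/2})$. For every offset,
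\[
R(q_v,\Delta)\le R(g,\Delta)+\log(1/\epsilon)\le\Phi^*+\Gamma+C+\log(1/\epsilon).
\]
The redundancy is convex in the code. It therefore suffices to prove
\begin{equation}
R(q_v,\Delta)\le\Phi^*+\Gamma+\log\frac1{1-\epsilon}+o(1)
\label{eq:goal}
\end{equation}
along any sequence of mixtures and offsets with $\beta\le L^{-1/2}$. We may assume that $R(q_v,\Delta)\ge\Phi^*+\Gamma$. Then $R(g,\Delta)\ge\Phi^*-\log L$ eventually.

\emph{Step 2: the clustering is correct.} Label source $i$ by the cell $Q_i$ of $z_i$, with dimension $d(Q_i)$, and define $\sigma_i$ by \eqref{eq:defsigma}. Condition on $Z=i$, with $i$ active. The first term of \eqref{eq:f3} has mean $\varphi_{d_i}(u_{(i)})$. The first term of \eqref{eq:f2} has mean at most $L_{d_i}[(1-w_i)^T-c\sigma_i]$. Indeed, if $d(Q_i)=d_i$, then $B'=0$ has probability $(1-w_i)^T-\sigma_i$. If $d(Q_i)<d_i$, then $\sigma_i=(1-w_i)^T$ and \eqref{eq:gap} applies. For saturated $i$, both terms vanish.

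Take the smaller bound for each $i$ and average. Since $R(g,\Delta)\ge\Phi^*-\log L$, this proves \eqref{eq:hyp}. Thus \eqref{eq:sigma} holds, and Lemma~\ref{lem:agree} applies to the cells of the sources.

The code instead uses the cells of the observed sequences. Let $\hat\omega$ be the resulting mark. Let $p_Q=\min\{\PP(Q_Z=Q),\PP(Q(X)=Q)\}$, and let $\beta_Q$ be the probability that exactly one of $Q_Z$ and $Q(X)$ equals $Q$. Then $\sum_Q\beta_Q=2\beta$. The event $Q_Z=Q(X)=Q$ has probability at most $p_Q$. Given this event, the two sets of memory positions differ with probability at most $T\beta_Q$.

In Case I, the cells with $Tp_Q\le A^{10}$ therefore contribute at most $2A^{10}\beta$ to $\PP(\hat\omega\ne\omega')$. In every other cell, both marks are $*$ except with conditional probability $4A^{-9}$, by \eqref{eq:bin}. Hence $\PP(\hat\omega\ne\omega)=O(A^{-9})$, and Lemma~\ref{lem:GT}(iii) applies to the clusters of the code.

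In Case II, all sequences fall in the cells of their sources with probability at least $1-\tau\beta$. So the observed pattern equals $\Psi_{T+1}$ with probability tending to one. In Case III, the same is true of the single-cluster pattern.

In all cases, $\PP(\hat\omega\ne\omega)\to0$. On $\{\omega\ne*\}$, with probability tending to one, $f$ contains the term $q_{d_Z,B}(\cdot|\mb Y_{\mc S})$, and its weight is $\simeq\alpha$.

\emph{Step 3: uniform integrability.} Let $U_1=\{\omega\ne*,B\ge1\}$ and $U_2=\{Z\act,B=0\}\setminus U$. The events $U$, $U_1$, $U_2$, and $\{\omega=*\}$ form a partition. By \eqref{eq:sigma}, $\PP(U_2)\le2L^{-1/2}$. Define
\begin{align*}
W&=1_U\log\frac{P_J(X)}{N_{d_Z}\,q_{d_Z,0}(X)}+1_{U_1}\log\frac{\mu_Z(X)}{q_{d_Z,B}(X|\mb Y_{\mc S})},\\
\ell&=\log\frac{P(X)}{q_v(X)}-1_U\log(N_{d_Z}u_J)-\xi-W.
\end{align*}
Given $J$ and $\mb S$, the law of $X$ is $P_J$. By Condition 4 and convexity of divergence, the first term of $W$ has mean at most $o(1)$. The second has mean at most $\E[r_{d_Z}(B);U_1]+o(1)$. Thus \eqref{eq:EU} and \eqref{eq:Gxi} give
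\begin{equation}
R(q_v,\Delta)\le\Phi^*+\Gamma+\E\ell^++o(1).
\label{eq:ell}
\end{equation}

We claim that $\ell\le\zeta+\log(1/\epsilon)$. Recall that $|\xi|\le\zeta$. On $U$, use \eqref{eq:f1} and $q_v\ge c\epsilon\,q_{d_Z,0}$. On $U_1\cup\{\omega=*\}$, the source $Z$ is saturated or has been seen. So \eqref{eq:f2}, applied to a grid of side $1$, gives $\log(P(X)/g(X))\le\zeta$ there. Also $-W1_{U_1}\le\zeta$, because $\E[e^{-W};U_1]\le1$. On $U_2$, use \eqref{eq:f3} and note that $1_{U_2}\log L$ has bounded second moment. This proves the claim.

\emph{Step 4: convergence in probability.} Let $V=(\omega,J)$ on $U$ and $V=\omega$ elsewhere. We guess $V$ by $\hat\omega$, adding the group with cell $Q(X)$ and dimension $d$ when $\hat\omega=(d,\emptyset)$. The error probability $p_e$ tends to zero. With $O=(X,\mb Y,\mb S)$, we have
\[
\E\,\PP(V|O)=\E\sum_y\PP(V=y|O)^2\ge(1-p_e)^2.
\]
So the posterior probability of the realized $V$ tends to one in probability. By Bayes' rule,
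\[
P(X)\simeq u_JP_J(X)\ \text{ on }U,\qquad P(X)\simeq w_Z\mu_Z(X)\ \text{ on }U_1,\qquad P(X)\simeq P_{\mc H}(X)\ \text{ on }\{\omega=*\}.
\]

On $U\cup U_1$, keep in $f$ only the term identified in Step 2. Substituting in the definition of $\ell$ gives $\ell\le-\log(1-\epsilon)+o(1)$ in probability.

The event $\{\omega=*\}$ occurs only in Case I. By Lemmas~\ref{lem:GT}(iii) and~\ref{lem:hist},
\[
\E\big[|\hat P(X)/P_{\mc H}(X)-1|;\ Z\in\mc H\big]\le\E\|\hat P-P_{\mc H}\|_1\to0.
\]
On this event $W=0$ and $\xi\to0$ in probability. Since $f\ge\hat P$, the same bound on $\ell$ holds.

By Step 3, $\ell^+$ is uniformly integrable. Hence $\limsup\E\ell^+\le-\log(1-\epsilon)$, and \eqref{eq:ell} gives \eqref{eq:goal}. Letting $\epsilon\to0$ proves (b).

\emph{Part (c).} In Case I, the code depends only on the families, $n$, $T$, and $\epsilon$, and the bound just proved is uniform over all mixtures. We may therefore let $\epsilon\to0$ slowly, independently of the mixture. Formula \eqref{eq:closed} was proved in Lemma~\ref{lem:GT}(ii). \hfill\IEEEQED

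\subsection{Proof of Proposition~\ref{prop:ex}}
\emph{Memoryless sources.} Use the coordinates $\theta=(\sqrt{p_a})_{a\in\mc X}$ and $\hat\theta=(\sqrt{n_a/n})_a$, where the $n_a$ are the letter counts. Jeffreys' prior is uniform on an orthant of the sphere, which gives Condition 1. Condition 2 follows from subadditivity of squared Hellinger distance over products.

The Chernoff bound gives $\PP(|\sqrt{n_a}-\sqrt{np_a}|>t)\le2e^{-t^2}$, so all moments are bounded. By Stirling's formula, a type class has $\hat\mu$-mass at most $C\sqrt n\prod_a(1+n_a)^{-1/2}$. The largest count cancels $\sqrt n$ and is determined by the other counts. For each other count, the sum of $(1+n_a)^{-1/2}$ over a unit interval of values of $\sqrt{n_a}$ is bounded. This proves Condition 3.

Xie and Barron \cite{XB} showed that the minimax redundancy over the whole simplex, and the mutual information under Jeffreys' prior, are both $\log N_d+o(1)$. Subtracting the mutual informations at lengths $(k+1)n$ and $kn$ gives the Bayes part of Condition 4. Braess and Sauer \cite{BS} showed that the minimax divergence risk for one letter after $t$ letters is $(1+o(1))d/(2t)$ over the whole simplex. Summing over $kn\le t<(k+1)n$ gives the matching upper bound.

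\emph{Markov sources.} Use the transition probabilities $\theta_{sa}$ of the highest order as coordinates. Each $\Lambda_d$ is a polytope on which Jeffreys' density is bounded, so Condition 1 holds. The divergence between $\mu_\theta$ and $\mu_{\theta'}$ is at most $Cn\|\theta-\theta'\|^2$, and Pinsker's inequality gives Condition 2.

The chains satisfy a uniform Doeblin condition. By the Hoeffding inequality of \cite{GO}, a transition count $n_{sa}$ deviates from its mean by more than $t$ with probability at most $Ce^{-ct^2/n}$. Let $\hat\theta$ maximize the likelihood over $\Lambda$. Except with exponentially small probability, the log-likelihood is strongly concave with modulus $cn$. In that case $\|\hat\theta-\theta\|\le(C/n)\max_{s,a}|n_{sa}-n_s\theta_{sa}|$, where $n_s=\sum_an_{sa}$. This bounds all moments.

The Hessian of the log-likelihood is $O(n)$ near $\Lambda$ in its affine hull. By Jensen's inequality and symmetry, $\hat\mu(x)$ is at most $C$ times the average of $\mu_\theta(x)$ over the ball of radius $c/\sqrt n$ about $\hat\theta(x)$ in that hull. Summing over the $x$ with $\hat\theta(x)$ in a given cube completes Condition 3.

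For Condition 4, fix an order and $k\ge1$. Let $p$ be Jeffreys' density on the polytope defined by some $\eta'\in(0,\eta]$. Uniformly on compact subsets of its interior,
\begin{equation}
\mathrm{KL}\Big(\mu_\theta^{\otimes k}\,\Big\|\int\mu_\vartheta^{\otimes k}p(\vartheta)\,d\vartheta\Big)=\frac d2\log\frac{kn}{2\pi e}+\log\frac{|\mc I(\theta)|^{1/2}}{p(\theta)}+o(1).
\label{eq:laplace}
\end{equation}
This is the expansion of \cite{CB,Att}, and we recall why it holds for $k$ sequences. The likelihood depends only on the pooled counts. These are within $n^{3/5}$ of their means except with probability $Ce^{-cn^{1/5}}$. The exception is negligible, since the log-likelihood ratio in \eqref{eq:laplace} is $O(n)$. On the typical event, Laplace's method shows that the log-ratio of the maximized likelihood to the mixture is $\frac d2\log\frac{kn}{2\pi}+\log(|\mc I|^{1/2}/p)+o(1)$. The log-ratio of the maximized likelihood to the true one is $\sum_{s,a}(n_{sa}-n_s\theta_{sa})^2/(2n_s\theta_{sa})+o(1)$. Its mean tends to $d/2$, because the martingale $n_{sa}-n_s\theta_{sa}$ has variance $\theta_{sa}(1-\theta_{sa})\E n_s$. Subtracting gives \eqref{eq:laplace}.

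For $\eta'<\eta$, differences of \eqref{eq:laplace} in $k$ give the minimax upper bound in Condition 4 for $k\ge1$. Letting $\eta'\uparrow\eta$ gives it for $k=0$.

For the Bayes values, integrate \eqref{eq:laplace} with $\eta'=\eta$. Dominated convergence applies, because the divergence is $\frac d2\log n+O(1)$ uniformly on $\Lambda_d$. For the upper estimate, restrict the prior to a ball of radius $n^{-1/2}$ about $\theta$. For the lower estimate, note that the mixture is at most a constant times the mixture for $\eta'=\eta/2$. Taking differences in $k$ completes the proof. \hfill\IEEEQED

\end{document}
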